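# The Nuclear Norm Resolves Latent Quartets Far Beyond the Rank Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The nuclear norm quartet test of Ishteva, Park and Song relaxes a rank condition and does not take the number of hidden states as an input. We ask how many hidden states it can tolerate. With $n$ observed states, the rank condition becomes vacuous at about $n^2$ hidden states. We show that, for random latent quartets whose three-way marginals are all uniform, the unmodified test succeeds with up to $o(n^4)$ hidden states. Beyond order $n^4$, no test does better than guessing. In the critical window we find the exact limiting success probability of the nuclear norm test, of its Schatten norm variants, and of the optimal test. The optimal test tolerates only $\frac54\sqrt{3/2}\approx1.53$ times as many hidden states as the nuclear norm.

## 1 Introduction

Many algorithms for learning a latent tree reduce to one decision: which of the three ways of splitting four observed variables into two pairs agrees with the tree? The difficulty depends on how the number $k$ of hidden states compares with the number $n$ of observed states.

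One family of methods uses the spectra of pairwise marginals (Anandkumar et al., 2011; Jaffe et al., 2020). Its guarantees require $k\le n$. A second family unfolds the four-way table into three $n^2\times n^2$ matrices and looks for the one of low rank (Eriksson, 2005). In this way Allman and Rhodes (2006) proved generic identifiability for $n\le k<n^2$, which is the widest range we know of for four variables. Later work admits more hidden states by using more leaves, but still relies on rank-deficient unfoldings (Rhodes and Sullivant, 2012; Kagy and Sullivant, 2025).

Ishteva, Park and Song (2012) proposed choosing the unfolding with the smallest *nuclear norm*. They view this norm as a stable substitute for the rank, and justify it for $k\le n$ and weakly dependent hidden variables. However, the test makes sense for every $k$. Does it still find the tree when there is no rank deficiency left to detect?

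The question has to be about typical parameters, since for $k\ge n^2$ every table can be written on all three topologies. We answer it for a random ensemble in which only the four-way interaction carries information. The nuclear norm succeeds up to the square of the number of states at which the rank fails, and no other test improves on this order.

The closest results concern random matrices. The transition from Wishart to Gaussian matrices was located by Bubeck et al. (2016), and its critical window was described by Rácz and Richey (2019). An $N\times N$ product of Gaussian matrices with inner dimension $k$ becomes indistinguishable from an i.i.d. matrix at $k\asymp N^2$ (Brennan et al., 2021; Li and Woodruff, 2021). With $N=n^2$, this suggests our scale. Those results do not cover the Khatri–Rao factors of a latent quartet, the competing unfoldings, or the nuclear norm. Aubrun and Nechita (2012) found the limiting singular values of a reshuffled Wishart matrix. A limit law is too coarse for our purpose, because the three norms differ by a relative amount as small as $1/N$.

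## 2 Random Latent Quartets

**Quartet.** The relation $\{\{1,2\},\{3,4\}\}$ means that, for hidden variables $H$ and $G$,
$$\mathcal P(x_1,x_2,x_3,x_4)=\sum_{H,G}P(x_1|H)P(x_2|H)P(H,G)P(x_3|G)P(x_4|G).$$
The other two relations are obtained by permuting the observed variables.

**Random parameters.** From now on there are $2n$ observed states and $4k$ hidden states. Let $F_1,\dots,F_4$ be $n\times k$ matrices of uniform random signs. Let $\Xi=(\xi_{hg})$ be a $k\times k$ standard Gaussian matrix. All entries are independent.

The hidden states are $H=(h,s_1,s_2)$ and $G=(g,s_3,s_4)$, with $h,g\in[k]$ and $s_l=\pm1$. Their joint law is
$$P(H,G)=\frac{1+\varepsilon s_1s_2s_3s_4\,\xi_{hg}}{16k^2},\qquad \varepsilon=\frac1{3\sqrt{\log(kn)}}.$$
We condition on $\varepsilon\max|\xi_{hg}|\le1$. This event has probability $1-o(1)$, so the proofs can ignore the conditioning.

Each leaf reveals one random coordinate of a signed column. That is, $X_l=(i,\,s_lF_l(i,h))$ for $l=1,2$ and $X_l=(i,\,s_lF_l(i,g))$ for $l=3,4$, with an independent uniform $i\in[n]$ for each leaf.

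**Observed distribution.** Write $f^l_h$ for column $h$ of $F_l$. Summing over the hidden states gives
$$\mathcal P\big((i_1,y_1),\dots,(i_4,y_4)\big)=\frac{1+\frac{\varepsilon}{k}\,y_1y_2y_3y_4\,T_{i_1i_2i_3i_4}}{(2n)^4},\qquad
T=\frac1k\sum_{h,g}\xi_{hg}\,f^1_h\otimes f^2_h\otimes f^3_g\otimes f^4_g. \tag{1}$$
Any three observed variables are therefore independent and uniform. Knowing $\mathcal P$ is equivalent to knowing $T$.

**Asymptotics.** We let $n\to\infty$ with $k=k(n)$, and put
$$N=n^2,\qquad \delta^2=N/k.$$
"With high probability" means with probability $1-o(1)$. Except in Corollary 5, tests are given the exact table $\mathcal P$.

## 3 Resolving Quartet Relations without a Rank Deficiency

### 3.1 The Unfoldings and Their Ranks

Let $A,B,C$ be the $N\times N$ unfoldings of $T/n$ for the groupings $12|34$, $13|24$ and $14|23$. They have the factorizations of Ishteva et al. (2012):
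$$A=\tfrac1{kn}(F_1\odot F_2)\,\Xi\,(F_3\odot F_4)^\top,\qquad
B=\tfrac1{kn}(F_1\otimes F_3)\operatorname{diag}(\xi_{hg})(F_2\otimes F_4)^\top. \tag{2}$$
Here $\odot$ is the column-wise Kronecker product, and $C$ is obtained from $B$ by exchanging $F_3$ and $F_4$.

The two terms of $\mathcal P$ in (1) have orthogonal row spaces and orthogonal column spaces. Hence the nonzero singular values of the first unfolding of $\mathcal P$ are $(2n)^{-2}$ and those of $\frac{\varepsilon}{4kn^3}A$. The same holds for $B$ and $C$. The nuclear norm test thus selects the smallest of $\|A\|_*,\|B\|_*,\|C\|_*$.

The rank stops being useful at the expected point (see appendix, §7).

**Lemma 1.** *There is a constant $c_0$ such that, if $k\ge c_0n^2$, then with high probability $A$, $B$ and $C$ are all invertible.*

### 3.2 Nuclear Norms of the Unfoldings

The nuclear norm lasts much longer. The proofs for this subsection are in appendix §8.

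**Theorem 2.** *If $2\le k=o(n^4)$, then with high probability*
$$\boxed{\;\|A\|_*<\min\{\|B\|_*,\|C\|_*\}.\;}$$

Given the sign matrices, $T$ is Gaussian with covariance $S_L\otimes S_R$. The first factor acts on indices $1,2$ and the second on indices $3,4$. For $k\ge N$, each differs from the identity by order $\delta$. In $A$, this distortion correlates whole rows and whole columns, which lowers the nuclear norm. In $B$, the same distortion straddles rows and columns, and its effect cancels at order $\delta^2$.

Let $\Phi_A$ and $\Phi_B$ be the expectations of $\|A\|_*$ and $\|B\|_*$ given the signs. Let $\Phi_0=(\frac8{3\pi}+o(1))N$ be the expected nuclear norm of an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries.

**Lemma 3.** *If $\delta=O(1)$, there is $c>0$ such that $\Phi_A\le\Phi_0-cN\delta^2$ with high probability.*

**Lemma 4.** *With high probability:*

1. *if $k\ge n^{5/4}$, then $\Phi_B=\Phi_0+o(N)$;*
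2. *if $\delta\to0$, then $\Phi_B\ge\Phi_0-o(N\delta^2)$.*

For $k\ge N$ the gap is thus at least of order $N\delta^2=n^4/k$, while each norm fluctuates by $O(1)$ around its conditional mean. The gap also gives a polynomial sample bound, which we have not optimized.

**Corollary 5.** *Let $n^2\le k=o(n^4)$ and $m/(k^4\log k)\to\infty$. Then the nuclear norm test applied to the empirical table of $m$ i.i.d. observations is correct with high probability.*

## 4 Sharp Recovery Threshold and the Optimal Test

Now let the true relation be uniformly distributed among the three. For $p\ge1$ with $p\ne2$, the *Schatten-$p$ test* compares $\sum_i\sigma_i^p$ across the unfoldings. It selects the smallest value if $p<2$ and the largest if $p>2$.

To describe the optimal test, take four copies of $T$, which we call *slots*. There are three ways to pair four slots. Choose a pairing for each of the four tensor indices, and contract that index according to its pairing. Up to relabeling the slots, the resulting quartic polynomial $I_\pi$ depends only on the partition $\pi$ of $\{1,2,3,4\}$ that records which indices received the same pairing. For example,
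$$I_{12|34}=\sum T_{ijab}T_{ija'b'}T_{i'j'ab}T_{i'j'a'b'},\qquad
I_{12|3|4}=\sum T_{ijab}T_{ija'b'}T_{i'j'ab'}T_{i'j'a'b}.$$
For the 13 partitions with two or three blocks, put $Q_\pi={:}I_\pi{:}/(2n^4)$. The colons denote the degree-four part in the Hermite expansion for a standard Gaussian tensor. The *quartic test* selects the grouping $ij|lr$ that maximizes
$$2Q_{ij|lr}+Q_{ij|l|r}+Q_{lr|i|j}. \tag{3}$$

Finally, let $\Psi(t)=\mathbb P\{t+z_1>\max(z_2,z_3)\}$ for independent standard Gaussians $z_1,z_2,z_3$. This function increases from $\Psi(0)=1/3$ to $1$. The next theorem is proved in appendix §§9–10.

**Theorem 6.** *Suppose $n^4/k\to\lambda\in[0,\infty)$.*

1. *The success probability of the Schatten-$p$ test converges to*
$$\Psi\Big(\frac{4\sqrt p}{p+4}\,\lambda\Big).$$
*For the nuclear norm the limit is $\Psi(4\lambda/5)$.*
2. *The largest success probability of any test, even one that knows $k$, converges to $\Psi(\sqrt{3/2}\,\lambda)$. The quartic test attains this limit.*

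*In particular, if $k/n^4\to\infty$, every test succeeds with probability at most $1/3+o(1)$.*

Together, Theorems 2 and 6 show that the nuclear norm test is consistent on this ensemble along every sequence $k\ge2$ for which any test is consistent. Within the window, the best Schatten exponent is $p=4$. The optimal test gains a further factor $\sqrt{3/2}$ from the last two terms of (3), which detect the Khatri–Rao structure in (2).

## 5 Conclusion

On random latent quartets, the nuclear norm detects a distortion of the spectrum that survives long after the unfoldings have reached full rank. It reaches the information-theoretic limit of order $n^4$ hidden states, and it misses the optimal constant by a factor of about $1.53$. These are average-case statements about one ensemble, and no worst-case guarantee is possible in this range. The optimal sample size and the threshold for larger trees remain open.

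---

# Appendix

## 6 Notation and Tools

We write $\|\cdot\|$ for the operator norm and $\mathrm{Sym}_0$ for the traceless symmetric $N\times N$ matrices. Under orthogonal conjugation, $\mathrm{Sym}_0$ is absolutely irreducible. The *dilation* of $M$ is $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$.

Let $\Gamma$ be a standard Gaussian $n\times n\times n\times n$ tensor. Let $A_0,B_0,C_0$ be the unfoldings of $\Gamma/n$, and let $D$ be the dilation of $B_0$. The spectral distribution of $D$ converges, with all moments, to the semicircle law $\nu$ on $[-2,2]$. Also $\|D\|\to2$ in every $L^q$. We use the Gaussian Poincaré inequality and the following three results.

**(T1) Sample covariances** (Adamczak et al., 2011). Let $u_1,\dots,u_k\in\mathbb R^d$ be i.i.d. with identity covariance, length $\sqrt d$, and uniformly subexponential one-dimensional marginals. If $k\ge d$, then $\|k^{-1}\sum u_hu_h^\top-I\|=O(\sqrt{d/k})$ with probability at least $1-2e^{-c\sqrt d}$. For $k<d$, adding $d-k$ further vectors gives the bound $O(d/k)$.

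**(T2) Gaussian matrix moments** (Bandeira et al., 2023). Let $W$ be a centered symmetric Gaussian matrix. Put $\sigma^2=\|\mathbb EW^2\|$, and let $v^2$ be the operator norm of the covariance of its entries. Let $m_{2j}$ be the expected normalized trace of $W^{2j}$. Let $m^{\rm nc}_{2j}$ be the contribution of the noncrossing pairings to Wick's formula for $m_{2j}$. Then
$$\big|m_{2j}^{1/2j}-(m^{\rm nc}_{2j})^{1/2j}\big|=O_j(\sqrt{\sigma v}).$$

**(T3) Limits of Hermite polynomials** (Nualart and Peccati, 2005; Peccati and Tudor, 2005). For a kernel $t$ with $j$ slots, let ${:}\langle t,\Gamma^{\otimes j}\rangle{:}$ be the degree-$j$ Hermite part. Different degrees are uncorrelated. In equal degrees the covariance is $\sum_{\omega}\langle t,\omega t'\rangle$, summed over permutations $\omega$ of the slots.

Finitely many such polynomials, of fixed degrees at least two, converge jointly to a Gaussian vector if their covariances converge and the nontrivial self-contractions of their symmetrized kernels tend to zero. For bounded kernels, the last condition holds if every flattening along a nonempty proper set of slots has operator norm $o(1)$, since $\|MM^\top\|_F\le\|M\|\|M\|_F$.

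## 7 Covariance of the Tensor

Let $u_h=f^1_h\otimes f^2_h$ and $S_L=k^{-1}\sum_hu_hu_h^\top=I+\Delta_L$. Define $S_R=I+\Delta_R$ in the same way from $F_3,F_4$, and put $S_l=F_lF_l^\top/k$. All these covariance matrices have unit diagonal. Given the signs, we may write
$$T=\Sigma^{1/2}\Gamma,\qquad \Sigma=S_L\otimes S_R=I+\Delta .$$

For random sign vectors $a,b$, put $u=a\otimes b$. Then
$$Z:=uu^\top-I=\sum_\chi\chi(a,b)E_\chi,$$
where the $E_\chi$ are $0/1$ matrices with disjoint supports. The orthonormal characters $\chi$ form three families:

- $a_ia_jb_lb_r$ with $i<j$ and $l<r$, each occupying $4$ entries;
- $a_ia_j$ with $i<j$, each occupying $2n$ entries;
- $b_lb_r$ with $l<r$, each occupying $2n$ entries.

Consequently, for every matrix $M$,
$$\mathbb E\langle Z,M\rangle^2=\sum_\chi\langle E_\chi,M\rangle^2\le2n\|M\|_F^2. \tag{4}$$

Let $\bar\chi$ be the average of $\chi$ over the $k$ columns, so that $\Delta_L=\sum\bar\chi E_\chi$. For a family of $d$ characters, $k\sum\bar\chi^2$ has mean $d$ and variance at most $2d$. By Chebyshev's inequality, with high probability
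$$\sum_{\chi\in\text{family}}\bar\chi^2=(1+O(n^{-1/2}))\,d/k \tag{5}$$
for each family, on both sides of the quartet. Writing $\Delta_L^\circ$ for the contribution of the first family, we obtain
$$\Delta_L=\Delta_L^\circ+(S_1-I)\otimes I+I\otimes(S_2-I),\qquad
\|\Delta_L\|_F^2\sim N\delta^2,\qquad\|S_l-I\|_F^2\sim\delta^2. \tag{6}$$

The marginals of $u$ are quadratic polynomials in signs, so they are uniformly subexponential by hypercontractivity. By (T1), with high probability
$$\|\Delta_L\|,\|\Delta_R\|=O(\delta+\delta^2),\qquad\|S_l-I\|=O(\sqrt{n/k}+n/k). \tag{7}$$
Let $\mathcal G$ be the event that (5) and (7) hold. It depends only on the signs.

**Proof of Lemma 1.** For large $c_0$, (7) makes $\Sigma$ invertible on $\mathcal G$. Then $T$ has a conditional density, so the three determinants are almost surely nonzero. ∎

## 8 Recovery below the Threshold

In the two lemmas we fix signs in $\mathcal G$ and take expectations over $\Gamma$.

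### 8.1 The Correct Unfolding: Proof of Lemma 3

We have $A=S_L^{1/2}A_0S_R^{1/2}$. The function
$$S\mapsto\mathbb E\operatorname{tr}\big(S_L^{1/2}A_0SA_0^\top S_L^{1/2}\big)^{1/2}$$
is concave and invariant under orthogonal conjugation. The conjugates of $S_R$ average to $I$. Hence $\Phi_A\le\mathbb E\|S_L^{1/2}R\|_*$, where $R=(A_0A_0^\top)^{1/2}$.

Put $M=R^{1/2}\Delta_LR^{1/2}$. For symmetric $K$ with $\|K\|\le1/2$, factor
$$S_L^{1/2}R=\big[S_L^{1/2}R^{1/2}(I-K)^{1/2}\big]\big[(I-K)^{-1/2}R^{1/2}\big].$$
Use $2\|UV\|_*\le\|U\|_F^2+\|V\|_F^2$, and $(1-x)+(1-x)^{-1}\le2+2x^2$ for $|x|\le1/2$. This gives
$$2\|S_L^{1/2}R\|_*\le2\operatorname{tr}R+\operatorname{tr}M-\operatorname{tr}MK+2\operatorname{tr}RK^2.$$

Take $K=tM$ when $\|R\|\le3$, and $K=0$ otherwise. Since $\|\Delta_L\|=O(1)$, a small constant $t\le1/12$ is admissible. Moreover $\mathbb E\operatorname{tr}M=0$, because $\mathbb ER$ is a multiple of $I$ and $\Delta_L$ is traceless. Therefore
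$$\Phi_A\le\Phi_0-\tfrac t4\,\mathbb E\big[\mathbf 1_{\|R\|\le3}\operatorname{tr}(R\Delta_LR\Delta_L)\big].$$

The last expectation is an orthogonally invariant quadratic form in $\Delta_L\in\mathrm{Sym}_0$. It thus equals $\beta\|\Delta_L\|_F^2$ for some $\beta$. The trace of the form $U\mapsto\operatorname{tr}(RURU)$ on $\mathrm{Sym}_0$ is
$$\tfrac12\big((\operatorname{tr}R)^2+\operatorname{tr}R^2\big)-\tfrac1N\operatorname{tr}R^2\ge\tfrac12(\operatorname{tr}R)^2.$$
Since $\dim\mathrm{Sym}_0\le N^2$ and $\operatorname{tr}R/N\to8/(3\pi)$, the constant $\beta$ is bounded away from zero. Now apply (6). ∎

### 8.2 The Incorrect Unfoldings: Proof of Lemma 4

**Part 1.** Apply (T2) to the dilation $W$ of $B$. By (2) and (7),
$$\mathbb EW^2=\operatorname{diag}(S_1\otimes S_3,\,S_2\otimes S_4)=I+o(1)$$
in operator norm, and $v^2=2\|\Sigma\|/N=O(n^{-1/2})$.

Each noncrossing term is built from $I$ by products and applications of the positive map $M\mapsto\mathbb E[WMW]$. This map has bounded norm and sends $I$ to $I+o(1)$, so each term tends to $1$. The expected spectral distribution of $W$ therefore converges to $\nu$ with all moments. Hence $\Phi_B/N\to\int|x|\,d\nu=8/(3\pi)$.

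**Part 2.** For a linear operator $M$ on tensors, let $Y(M)$ be the dilation of the $13|24$ unfolding of $M\Gamma/n$. Put $|M|=\|M\|_F/N$, so that $\mathbb E\|Y(M)\|_F^2=2N|M|^2$.

Let $M_*=\Sigma^{1/2}-I$ and $Y=Y(M_*)$. Then $2\Phi_B=\mathbb E\|D+Y\|_*$. By (7), $\|M_*\|=O(\delta)$. Thus $x^\top Yy$ has variance $O(\delta^2/N)$ for unit vectors $x,y$. A union bound over a net gives $\mathbb E\|Y\|^q=O(\delta^q)$ for each fixed $q$.

*First-order term.* Let $\mathcal O=O(N)\times O(N)$ act on the rows and columns of the $13|24$ unfolding. This action is absolutely irreducible. The linear functional $M\mapsto\mathbb E\operatorname{tr}(\operatorname{sgn}(D)Y(M))$ is invariant under conjugation by $\mathcal O$, so it is a multiple of $\operatorname{tr}M$. At $M=I$ it equals $2\Phi_0$. Also $\operatorname{tr}\Sigma=N^2$ implies $2\operatorname{tr}M_*=-\|M_*\|_F^2$. Hence
$$\mathbb E\operatorname{tr}(\operatorname{sgn}(D)Y)=-\Phi_0|M_*|^2. \tag{8}$$
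We show that the second-order term makes up this loss.

*Second-order term.* Let $\phi_\tau(x)=\sqrt{x^2+\tau^2}$ and
$$K_\tau(x,y)=\frac{\phi_\tau'(x)-\phi_\tau'(y)}{x-y}.$$
Then $0\le K_\tau\le2/(|x|+|y|)$. As $\tau\downarrow0$, $K_\tau$ converges off the axes to $K=2\cdot\mathbf 1_{xy<0}/(|x|+|y|)$, and it increases on $\{xy<0\}$. Since $\mathrm{p.v.}\!\int(x-y)^{-1}d\nu(y)=x/2$, we have $\iint K_\tau\,d\nu\,d\nu=\int x\phi_\tau'\,d\nu$. Dominated convergence gives $\iint K\,d\nu\,d\nu=8/(3\pi)$.

Fix $\eta>0$. Cut off some $K_\tau$ continuously inside $\{xy<0\}$, and approximate the result from below by Weierstrass's theorem. This yields a polynomial $w(x,y)=\sum w_{ab}x^ay^b$ such that
$$w\le K_\tau\ \text{ on }[-3,3]^2\text{ for all small }\tau,\qquad\iint w\,d\nu\,d\nu\ge\tfrac8{3\pi}-\eta.$$

Put $D_t=D+tY$. The second derivative of $\operatorname{tr}\phi_\tau(D_t)$ is $\sum_{i,j}K_\tau(x_i,x_j)Y_{ij}^2$, where the $x_i$ are the eigenvalues of $D_t$ and $Y$ is written in its eigenbasis. On the event $\|D\|+\|Y\|\le3$, Taylor's formula followed by $\tau\downarrow0$ gives
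$$\|D+Y\|_*-\|D\|_*-\operatorname{tr}(\operatorname{sgn}(D)Y)\ge\int_0^1(1-t)\sum w_{ab}\operatorname{tr}(D_t^aYD_t^bY)\,dt.$$
Off this event, the left side is nonnegative by convexity.

The event has probability $1-o(1)$, so dropping its indicator on the right costs $o(N\delta^2)$ in expectation. Replacing $D_t$ by $D$ costs $O(N\delta^3)$. With (8), we obtain
$$2\Phi_B-2\Phi_0\ge-\Phi_0|M_*|^2+\tfrac12q(M_*)-o(N\delta^2), \tag{9}$$
where
$$q(M)=\sum w_{ab}\,\mathbb E\operatorname{tr}\big(D^aY(M)D^bY(M)\big).$$

*Reduction by symmetry.* The quadratic form $q$ is invariant under conjugation by $\mathcal O$, and $q(M)=O(N|M|^2)$ uniformly in $M$. On the irreducible subspace $\mathcal V=\mathrm{Sym}_0\otimes\mathrm{Sym}_0$ (rows $\otimes$ columns), it therefore equals $\kappa N|M|^2$ for some bounded $\kappa$.

In operator norm, $M_*=\frac12(\Delta_L\otimes I+I\otimes\Delta_R)+O(\delta^2)$. Each term of $\Delta_L^\circ$ is a traceless symmetric matrix on index 1 tensored with one on index 2. Index 1 belongs to the rows of $B$ and index 2 to its columns. Hence $\Delta_L^\circ\otimes I\in\mathcal V$, and likewise $I\otimes\Delta_R^\circ\in\mathcal V$. By (6), $M_*$ is within $O(\delta/\sqrt n+\delta^2)=o(\delta)$ of $\mathcal V$ in the norm $|\cdot|$. Thus
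$$q(M_*)=\kappa N|M_*|^2+o(N\delta^2). \tag{10}$$

*The value of $\kappa$.* Take $M=J\otimes J'$, where $J,J'$ are independent GOE matrices normalized by
$$\mathbb E[JUJ]=N^{-1}\big((\operatorname{tr}U)I+U^\top\big). \tag{11}$$
Then $\mathbb E|M|^2\to1$, the distance from $M$ to $\mathcal V$ tends to zero in mean square, and $Y(M)$ is the dilation of $JB_0J'$. We evaluate $\operatorname{tr}(D^aY(M)D^bY(M))$ block by block.

- If $a+b$ is odd, the trace is zero.
- If $a$ and $b$ are odd, it is a sum of two terms of the form $\operatorname{tr}(UJB_0J'U'JB_0J')$, where $U,U'$ are blocks of $D^a,D^b$. Averaging over $J$ by (11) gives $N^{-1}[\operatorname{tr}(B_0J'U')\operatorname{tr}(UB_0J')+\operatorname{tr}(UU'^\top J'B_0^\top B_0J')]$. This has expectation $O(1)$.
- If $a$ and $b$ are even, it is a sum of two terms of the form $\operatorname{tr}(UJB_0J'U'J'B_0^\top J)$. By (11), each has expectation $N^{-2}\mathbb E[\operatorname{tr}U\operatorname{tr}U'\operatorname{tr}B_0B_0^\top]+O(1)$.

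In every case the expectation is $2N\int x^a d\nu\int y^b d\nu+o(N)$. Hence $\kappa=2\iint w\,d\nu\,d\nu+o(1)$.

Now (9) and (10) give $2\Phi_B-2\Phi_0\ge-\eta N|M_*|^2-o(N\delta^2)$. Since $|M_*|=O(\delta)$ and $\eta$ is arbitrary, the lemma follows. ∎

### 8.3 Proofs of Theorem 2 and Corollary 5

By symmetry it suffices to compare $A$ with $B$. Passing to subsequences, we may assume one of the following cases.

**Constant $k\ge2$.** Here $F_l^\top F_l/n\to I$ in probability. By (2), $\frac kn\|A\|_*\to\|\Xi\|_*$ and $\frac kn\|B\|_*\to\sum|\xi_{hg}|$. The first limit is at most the sum of the Euclidean norms of the rows of $\Xi$. Almost surely, this is strictly smaller than the second.

**$k\to\infty$ and $k\le n^{5/4}$.** On $\mathcal G$, $\|T\|_F^2$ has conditional mean $N^2$ and variance $2\|\Sigma\|_F^2=o(N^4)$, by (6). So $\|A\|_F=\|B\|_F\sim n$ in probability. By (2) and (7), with high probability
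$$\|B\|=O\big((n+k)^2\sqrt{\log k}/(kn)\big).$$
Using $\|B\|_*\ge\|B\|_F^2/\|B\|$ and $\|A\|_*\le\sqrt k\|A\|_F$, we get
$$\frac{\|B\|_*}{\|A\|_*}\ge\frac{c\,n^2\sqrt k}{(n+k)^2\sqrt{\log k}}\longrightarrow\infty.$$

**$k\ge n^{5/4}$.** Both norms are 1-Lipschitz functions of $T$. By the Poincaré inequality, their conditional standard deviations are at most $\|\Sigma\|^{1/2}=O(1+\delta^2)=o(N)$. There are three subcases.

- If $\delta\to\infty$, then $\|A\|_*\le\sqrt k\|A\|_F=o(N)$ with high probability. Lemma 4(1) gives $\|B\|_*\sim\frac8{3\pi}N$.
- If $\delta$ has a finite positive limit, Lemmas 3 and 4(1) give a gap of order $N$.
- If $\delta\to0$, Lemmas 3 and 4(2) give $\Phi_B-\Phi_A\ge cN\delta^2=cn^4/k\to\infty$. The standard deviations are $O(1)$.

This proves Theorem 2.

For $k\ge n^2$, the last two subcases give a gap of order at least $n^4/k$. By §3.1, the gap for the table $\mathcal P$ is of order at least $\varepsilon n/k^2$. The empirical table satisfies $\mathbb E\|\widehat{\mathcal P}-\mathcal P\|_F^2\le1/m$. Each nuclear norm changes by at most $2n\|\widehat{\mathcal P}-\mathcal P\|_F$. Hence $m\varepsilon^2/k^4\to\infty$ suffices, which proves Corollary 5. ∎

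## 9 Fluctuations for a Gaussian Tensor

In this section all statistics are evaluated at $\Gamma$. Put $\Theta_j^A={:}\operatorname{tr}(A_0A_0^\top)^j{:}$, and define $\Theta_j^B,\Theta_j^C$ likewise. The variable $\Theta_1$ is the same for the three unfoldings. Also $\Theta_2^A=2Q_{12|34}$, and similarly for $B$ and $C$.

**Lemma 7.** *The variables $\Theta_1$, the thirteen $Q_\pi$, and $\Theta_j^A,\Theta_j^B,\Theta_j^C$ for $j\ge3$ converge in finite-dimensional distributions to independent centered Gaussians. The limiting variance is $1$ for $Q_\pi$ and $2j$ for $\Theta_j$.*

*Proof.* The kernels of $\Theta_j$ and $2Q_\pi$ are unit vectors, each specified by four pairings of the slots, one for each tensor index. Two such kernels of the same degree have inner product $1$ if all four pairings agree, and at most $1/n$ otherwise.

By the covariance formula in (T3), the limiting variance is the number of slot permutations fixing all four pairings. This number is $4$ for $2Q_\pi$. It is $2j$ for $\Theta_j$, whose pairings form an alternating $2j$-cycle. Permuting slots does not change which indices have equal pairings, so distinct variables in the list are asymptotically uncorrelated.

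In each kernel the pairings together connect all the slots. Every proper flattening therefore cuts a pair, and has operator norm at most $n^{-1/2}$. Now apply (T3). ∎

Chebyshev polynomials are known to diagonalize spectral fluctuations (Johansson, 1998) and to correspond to cycle statistics (see Banerjee and Ma, 2017). We prove the version we need.

Fix $p\ge1$ and put $s=p/2$. We use the classical Fourier expansion
$$|2\cos\theta|^p=\alpha_0+2\sum_{j\ge1}\alpha_j\cos2j\theta,\qquad\alpha_j=\binom{2s}{s+j}.$$
Its coefficients satisfy $\alpha_1>0$, $\alpha_j=O(j^{-p-1})$ and
$$(j+1+s)\,\alpha_{j+1}=(s-j)\,\alpha_j. \tag{12}$$

**Lemma 8.** *For each of the three unfoldings of $\Gamma/n$,*
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\operatorname{Var}\Big(\sum_i\sigma_i^p-\sum_{j=1}^{\ell}\alpha_j\Theta_j\Big)=0.$$

*Proof.* We treat $B_0$. The product ${:}D^j{:}\,D$ equals ${:}D^{j+1}{:}$ plus the contractions of the last factor with each earlier factor. The contraction rules are $B_0MB_0^\top\mapsto N^{-1}(\operatorname{tr}M)I$ and $B_0MB_0\mapsto N^{-1}M^\top$, and the same with $B_0$ and $B_0^\top$ exchanged.

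The adjacent contraction gives ${:}D^{j-1}{:}$. In every other contraction, each block is $N^{-1}$ times the top Hermite part of a word in $B_0,B_0^\top$, or of such a word times the trace of a nonempty word. By the covariance formula, these Hermite parts have expected squared Frobenius norm $O(N)$.

Thus ${:}D^j{:}$ satisfies, up to these errors, the recurrence of the Chebyshev polynomials $U_j(x/2)$ of the second kind. The moments of $\|D\|$ are bounded, and all moments of a Gaussian polynomial of fixed degree are comparable. Induction therefore gives
$$\mathbb E\big\|{:}D^j{:}-U_j(D/2)\big\|_F^2=O(1/N).$$

Let $\phi(x)=|x|^p$. With respect to $B_0$, the gradient of $\sum\sigma_i^p$ is the upper right block of $\phi'(D)$. The gradient of $\Theta_j$ is the same block of $2j\,{:}D^{2j-1}{:}$.

Differentiating the Fourier series gives $\phi'(x)=\sum_j2j\alpha_jU_{2j-1}(x/2)$ in $L^2(\nu)$, where the $U_j(x/2)$ are orthonormal. The entries of $B_0$ have variance $1/N$. The Poincaré inequality and the semicircle law therefore bound the $\limsup$ by $\sum_{j>\ell}(2j\alpha_j)^2$, which tends to zero. ∎

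## 10 The Critical Window

Assume $N^2/k\to\lambda<\infty$, so that $\delta=O(1/n)$. Let the true relation be $12|34$. We follow the second moment scheme of small subgraph conditioning (Janson, 1995). First we find the shift of the vector $Q=(Q_\pi)$. Then we show that this shift accounts for the whole likelihood ratio.

### 10.1 Shift of the Quartic Statistics

Let $\mu_\pi$ be $\lambda/2$ times the number of the pairs $\{1,2\},\{3,4\}$ that lie inside a block of $\pi$. Explicitly:

- $\mu_{12|34}=\lambda$;
- $\mu_\pi=\lambda/2$ for $12|3|4$, for $34|1|2$, and for the four partitions with a block of size three;
- all other coordinates vanish.

Hence $\|\mu\|^2=\frac52\lambda^2$.

**Lemma 9.** *$Q(T)$ converges in distribution to $\mathcal N(\mu,I)$.*

*Proof.* Fix signs in $\mathcal G$. The generating function of the Hermite polynomials factors as
$$e^{\langle z,T\rangle-\|z\|^2/2}=e^{\langle\Sigma^{1/2}z,\Gamma\rangle-z^\top\Sigma z/2}\;e^{z^\top\Delta z/2}.$$
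So $Q_\pi(T)$ is a sum of Hermite polynomials in $\Gamma$ of degrees $4$, $2$ and $0$. Their kernels are obtained by contracting zero, one or two pairs of slots with $\Delta$, and applying $\Sigma^{1/2}$ to the remaining slots. The degree-four part differs from $Q_\pi(\Gamma)$ by $O(\delta)$ in $L^2$.

Consider one of the three slot pairings. Let $V$ be the set of tensor indices assigned to it, so that $V$ is empty or a block of $\pi$. Write $\operatorname{tr}_V$ for the partial trace over $V$. The matrix $\Delta$ is unchanged by transposing any single tensor index. Hence contracting one pair of this pairing with $\Delta$ gives $(\operatorname{tr}_V\Delta)\otimes I_V/(2n^4)$. Contracting both pairs gives $\|\operatorname{tr}_V\Delta\|_F^2/(2n^4)$.

The partial traces of $S_L$ are $nS_1$, $nS_2$ and $n^2$, and similarly for $S_R$. Thus
$$\frac{\|\operatorname{tr}_V\Delta\|_F^2}{2n^4}=\frac{n^{|V|}}2\big[(1+e_L)(1+e_R)-1\big].$$
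Here $e_L=0$ if $V$ contains both $1$ and $2$. By (6), $e_L\sim n/k$ if it contains exactly one of them, and $e_L\sim n^2/k$ if it contains neither. The same holds for $e_R$ with the indices $3$ and $4$.

Since $|V|\le3$, the displayed quantity tends to $\lambda/2$ if $V$ contains $\{1,2\}$ or $\{3,4\}$, and to zero otherwise. Summing over the three pairings, the constant part tends to $\mu_\pi$. Each degree-two kernel has squared norm $O(n^{|V|}n^4/n^8)=O(1/n)$.

Therefore $Q(T)=Q(\Gamma)+\mu+o(1)$ in probability, and Lemma 7 applies. ∎

### 10.2 Second Moment of the Likelihood Ratio

Let $L$ be the density of the law of $T$, conditioned on $\mathcal G$, with respect to the law of $\Gamma$. Write $\mathbb E_0$ for expectation under the law of $\Gamma$.

**Lemma 10.** $\limsup\mathbb E_0L^2\le e^{5\lambda^2/2}$.

*Proof.* Let primes denote an independent copy of the signs, with both copies conditioned on $\mathcal G$. Gaussian integration gives $\mathbb E_0L^2=\mathbb E\det(I-\Delta\Delta')^{-1/2}$. By (7),
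$$-\tfrac12\log\det(I-\Delta\Delta')=\tfrac12\operatorname{tr}\Delta\Delta'+\tfrac14\operatorname{tr}\big[(\Delta\Delta')^2\big]+O(N^2\delta^6).$$

Put $x_L=\operatorname{tr}\Delta_L\Delta_L'$ and $y_L=N\operatorname{tr}[(\Delta_L\Delta_L')^2]$, and define $x_R,y_R$ likewise. Expand $\Delta=\Delta_L\otimes I+I\otimes\Delta_R+\Delta_L\otimes\Delta_R$, and use that $\Delta_L,\Delta_R$ and their copies are traceless. The right side becomes
$$\tfrac N2(x_L+x_R)+\mathcal R+O(N^2\delta^5),$$
where
$$\mathcal R=\tfrac32x_Lx_R+\tfrac14\Big(y_L+y_R+\|\Delta_L\|_F^2\|\Delta_R'\|_F^2+\|\Delta_L'\|_F^2\|\Delta_R\|_F^2\Big).$$
The error $O(N^2\delta^5)$ is $o(1)$, and $\mathcal R$ is uniformly bounded by (7).

In the next two estimates, we fix the first copy in $\mathcal G$ and leave the second unconditioned. Then $\Delta_L'=k^{-1}\sum_hZ_h$ with i.i.d. centered $Z_h$. Restoring the conditioning increases nonnegative expectations by at most a factor $1+o(1)$.

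*The linear term.* The variable $Nx_L/2$ is a sum of $k$ i.i.d. centered terms $\frac N{2k}\langle Z_h,\Delta_L\rangle$. Each is bounded in absolute value by $\frac{N^2}{2k}\|\Delta_L\|=o(1)$. By (4) and (5), the total variance is
$$\frac{N^2}{4k}\sum_\chi\|E_\chi\|_F^4\,\bar\chi^2\sim\frac{N^2}{4k^2}\Big(16\cdot\frac{n^4}4+2\cdot4n^2\cdot\frac{n^2}2\Big)\longrightarrow2\lambda^2.$$
The term $Nx_R/2$ is independent of it and behaves in the same way. Hence, for each fixed $t$,
$$\mathbb E\,e^{tN(x_L+x_R)/2}\to e^{2t^2\lambda^2}, \tag{13}$$
uniformly in the first copy. In particular, $x_L,x_R\to0$ in probability.

*The remainder.* We have $y_L=Nk^{-2}\sum_{h,h'}\operatorname{tr}(\Delta_LZ_h\Delta_LZ_{h'})$. A diagonal summand equals
$$\langle Z,\Delta_L\rangle^2-2u^\top\Delta_L^2u+\|\Delta_L\|_F^2.$$
By (4), its expected absolute value is at most $(2n+3)\|\Delta_L\|_F^2$. The diagonal therefore contributes $O(Nn\delta^4)=o(1)$ in $L^1$.

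The off-diagonal summands are centered, and they are uncorrelated for distinct unordered pairs $\{h,h'\}$. By (4) and $\|Z\|_F\le N$, their contribution has second moment at most
$$\frac{2N^2}{k^2}\cdot2n\,\mathbb E\|\Delta_LZ\Delta_L\|_F^2=O(N^2n\delta^8)=o(1).$$

So $y_L,y_R\to0$ in probability. With (6), this gives $\mathcal R\to\lambda^2/2$ in probability. Apply (13) with $t=1$, using $t=2$ for uniform integrability, to obtain the bound $e^{2\lambda^2+\lambda^2/2}$. ∎

### 10.3 Proof of Theorem 6

**The limit experiment.** Put $\Lambda(z)=\exp(\langle\mu,z\rangle-\|\mu\|^2/2)$ and $\Lambda_b=\min(\Lambda,b)$. Let $z$ be a standard Gaussian vector in $\mathbb R^{13}$. Then $\mathbb E\Lambda(z)^2=e^{5\lambda^2/2}$.

Lemma 9 gives $\mathbb E_0[L\Lambda_b(Q)]\to\mathbb E[\Lambda(z)\Lambda_b(z)]$. Lemma 7 gives $\mathbb E_0\Lambda_b(Q)^2\to\mathbb E\Lambda_b(z)^2$. With Lemma 10,
$$\limsup_n\mathbb E_0\big(L-\Lambda_b(Q)\big)^2\le\mathbb E\big(\Lambda(z)-\Lambda_b(z)\big)^2.$$
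The right side tends to zero as $b\to\infty$. Thus $L$ is bounded in $L^2$, and
$$L-\Lambda(Q)\to0\quad\text{in probability under the law of }\Gamma. \tag{14}$$
The same holds for the other two relations, with $\mu$ permuted accordingly.

**Part 2.** Let $L_1,L_2,L_3$ be the three likelihood ratios. The best success probability is $\frac13\mathbb E_0\max_iL_i+o(1)$. By (14) and uniform integrability, it converges to the best success probability for deciding among the three Gaussian shifts.

The three mean vectors agree on the four partitions with a block of size three. Their remaining parts have disjoint supports and length
$$\lambda\sqrt{1+\tfrac14+\tfrac14}=\sqrt{3/2}\,\lambda.$$
The optimal success probability is therefore $\Psi(\sqrt{3/2}\,\lambda)$.

By Lemma 9, the three statistics (3) are asymptotically independent Gaussians of variance $6$. Their mean is $3\lambda$ for the true relation and zero for the others. Since $3/\sqrt6=\sqrt{3/2}$, the quartic test attains the optimum.

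**Part 1.** Under the law of $\Gamma$, the three Schatten sums have the same mean and share the term $\alpha_1\Theta_1$. Neither affects the comparison. After both are subtracted, Lemmas 7 and 8 show that the sums converge, jointly with $Q$, to three independent centered Gaussians of variance $\sum_{j\ge2}2j\alpha_j^2$. In the limit, the sum for $A$ has covariance $2\alpha_2$ with $Q_{12|34}$ and is uncorrelated with the other $Q_\pi$. The corresponding statements hold for $B$ and $C$.

By (14) and uniform integrability, the limit under the law of $T$ is obtained by reweighting with $\Lambda(Q)$. This shifts the sum for $A$ by $2\alpha_2\lambda$. It leaves the other two unchanged, because $\mu_{13|24}=\mu_{14|23}=0$.

By (12), $\alpha_2$ has the sign of $p-2$, so the shift is in the direction that the test selects. The same recurrence gives
$$(j+s)^2\alpha_j^2-(j+1+s)^2\alpha_{j+1}^2=4sj\,\alpha_j^2.$$
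Summing over $j\ge2$ yields $\sum_{j\ge2}2j\alpha_j^2=(2+s)^2\alpha_2^2/(2s)$. Measured in standard deviations, the shift is therefore
$$\frac{2\sqrt{2s}}{2+s}\,\lambda=\frac{4\sqrt p}{p+4}\,\lambda.\qquad∎$$
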